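# A Short Proof That Relational Reachability Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process, relational reachability asks questions such as: *Can the nondeterminism be resolved so that one target is reached twice as likely as another?* Gerlach, Winkler, Ábrahám, Bonakdarpour and Junges showed that, for finite models with rational probabilities and existentially quantified history-dependent randomized schedulers, such a comparison can be decided in time exponential only in the number of distinct targets. Their proof builds on the theory of total rewards with mixed signs and on collapsing end components. We give a short proof that needs neither. Once the visited targets are recorded in the state, two classical flow equations describe exactly which reachability probabilities can be achieved, and we verify this directly. Beyond elementary probability and analysis, we use only that finitely generated cones are closed and that linear programs are solvable in polynomial time.

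## 1 Introduction

A Markov decision process (MDP) alternates between choices of a *scheduler* and random transitions. Standard verification optimizes the probability of reaching one target. *Relational reachability*, introduced by Gerlach et al. [5], compares several such probabilities:

> "Are there schedulers under which a given weighted sum of reachability probabilities is above, close to, or far from a given number?"

The weights may be negative, targets may be left again, and the probabilities may refer to different schedulers and initial states. The main theorem of [5, Thm. 1] solves this problem over general schedulers in time $\mathcal O(m\cdot \mathit{poly}(2^m\cdot|\mathcal M|))$, for an MDP $\mathcal M$ and a sum of $m$ terms. *We give a simpler, self-contained proof of this result.*

*Motivating example.* Take three states $s,a,b$. In $s$, the action *wait* loops and the action *go* leads to $a$. From $a$, the only action leads to $s$ or $b$ with probability $\frac12$ each. State $b$ is absorbing. Consider

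$$\exists\sigma.\quad 2\cdot\Pr\nolimits_s^\sigma(\Diamond\{a\})-3\cdot\Pr\nolimits_s^\sigma(\Diamond\{b\})=\tfrac14. \tag{†}$$

A witness tosses a fair coin. On heads it waits forever. On tails it goes once, and waits forever if it returns. The negative weight shows where the difficulty lies: it can pay to stop making progress, but this is not possible everywhere. A scheduler can remain in $s$, whereas it cannot collect the weight of $a$ and then avoid the risk of $b$.

*Verification with two flows.* We describe a scheduler by two vectors. A flow $x$ transports the initial probability mass to the places where it settles, and a stationary flow $y$ keeps it there. Both requirements are linear equations, so no graph analysis is needed to find out where settling is possible. One lemma (Lemma 1) shows that these equations are exact. Table 1 lists what this replaces.

**Table 1.** Ingredients of the two proofs.

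| Task | Proof in [5] | This proof |
|---|---|---|
| Treat runs that settle | Quotient by maximal end components, which preserves optimal rewards [12, Sec. 4.1.5] | Equation (2) |
| Justify a linear program | Uniqueness of the Bellman solution [12, Thm. 4.8] | Lemma 1 |
| Attain the extreme values | Optimal memoryless schedulers for total rewards [11, Thm. 7.1.9] | A bounded linear program attains its optimum |
| Attain the values in between | A separate mixing construction for schedulers | The feasible set is convex |

*Summary and contributions.* Section 4 proves the theorem for all comparison operators of [5] and constructs witnesses. Section 5 derives the polynomial-time cases for general schedulers. The flow equations come from average-reward theory [3,7,8], and the idea of switching modes at a random time from [9,2]. Our contribution is to base the theorem on these equations and to verify them by a short argument that uses no end components, recurrent classes or ergodic theorem. Section 6 gives detailed credit. The hardness results of [5] and its results on memoryless deterministic schedulers are separate theorems, which we do not revisit.

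## 2 Preliminaries

An *MDP* $\mathcal M=(S,\mathit{Act},\mathbf P)$ has finite sets of states and actions. Every state $s$ has at least one *enabled* action, and $\mathbf P(s,\alpha,\cdot)$ is a rational probability distribution on $S$ for each enabled $\alpha$. We write $|\mathcal M|$ for the length of an explicit binary encoding. A set of states is a *trap* if no transition of positive probability leaves it. A state $s$ is *absorbing* if $\{s\}$ is a trap.

A (general) *scheduler* $\sigma$ maps each finite path $s_0\alpha_0\dots s_t$ to a distribution over the actions enabled in $s_t$. Together with an initial state $s$, it determines a probability measure $\Pr_s^\sigma$ on infinite paths. The event of visiting $T\subseteq S$ is written $\Diamond T$.

We may specify a scheduler by a procedure that remembers private coin tosses, by the usual argument of Kuhn [10]. Let $\sigma(\pi)(\alpha)$ be the conditional probability that the procedure plays $\alpha$ given that it has produced the path $\pi$, choosing arbitrarily if $\pi$ has probability zero. By induction on the length, $\sigma$ and the procedure give every finite path the same probability.

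We use two standard facts.

- **(F1)** For every real matrix $A$, the cone $\{Ax\mid x\ge0\}$ is polyhedral, and hence closed [14, Cor. 7.1a].
- **(F2)** A feasible rational linear program with bounded objective has a rational optimal solution, which can be found in time polynomial in the bit length of the program [14, Ch. 13].

## 3 Problem Statement

Let $r\approx_\varepsilon r'$ mean $|r-r'|\le\varepsilon$, and let $\not\approx_\varepsilon$ be its negation.

> **Problem RelReach** [5]. The input is an MDP $\mathcal M$ and a property
> $$\exists\sigma_1,\dots,\sigma_n.\quad\sum_{i=1}^m q_i\cdot\Pr\nolimits_{s_i}^{\sigma_{k_i}}(\Diamond T_i)\ \bowtie\ q, \tag{$\star$}$$
> with rationals $q_1,\dots,q_m,q$, states $s_i$, targets $T_i\subseteq S$, indices with $\{k_1,\dots,k_m\}=\{1,\dots,n\}$, and an operator $\bowtie$ among $>$, $\ge$, $\approx_\varepsilon$, $\not\approx_\varepsilon$ for a rational $\varepsilon\ge0$. Decide whether $(\star)$ holds over general schedulers.

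Equality is $\approx_0$. The operators $<$ and $\le$ are obtained by changing signs, and purely universal properties by negation.

## 4 Verifying Relational Reachability with Two Flows

Let $V$ be the set of values that the sum in $(\star)$ takes as the schedulers vary. We compute $V$ in four steps. The first two are bookkeeping and follow [5]. The third contains the argument.

### Step 1: Group the terms.

Let $\mathsf{Comb}=\{(s_i,k_i)\mid 1\le i\le m\}$. For $c=(s,k)\in\mathsf{Comb}$, put $\mathit{ind}(c)=\{i\mid(s_i,k_i)=c\}$ and

$$V_c=\Big\{\sum_{i\in \mathit{ind}(c)}q_i\cdot\Pr\nolimits_s^\sigma(\Diamond T_i)\ \Big|\ \sigma\text{ a scheduler}\Big\}.$$

The terms of group $(s,k)$ depend only on the restriction of $\sigma_k$ to paths that start in $s$. These restrictions can be chosen independently for different groups. Hence $V$ is the sumset $\sum_c V_c$.

### Step 2: Turn targets into traps.

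Fix $c=(s,k)$ and let $\mathcal T_c=\{T_i\mid i\in\mathit{ind}(c)\}$. The *goal unfolding* $\mathcal M_c$ has states $(r,\mathcal T)\in S\times2^{\mathcal T_c}$ and starts in $(s,\emptyset)$. Action $\alpha$ leads from $(r,\mathcal T)$ to

$$\big(r',\ \mathcal T\cup\{T\in\mathcal T_c\mid r\in T\}\big)$$

with probability $\mathbf P(r,\alpha,r')$. We keep only the states reachable from $(s,\emptyset)$.

Each path of $\mathcal M$ from $s$ lifts to exactly one path of $\mathcal M_c$ from $(s,\emptyset)$. Schedulers therefore transfer in both directions, preserving path probabilities. A path visits $T_i$ iff its lift visits

$$B_i=\{(r,\mathcal T)\mid T_i\in\mathcal T\}.$$

Since the second component never shrinks, $B_i$ is a trap.

### Step 3: Replace schedulers by flows.

Consider any MDP with state set $U$ and a fixed initial state. Vectors over $U$ are row vectors, and $\delta$ is the unit vector of the initial state. For a vector $x$ indexed by the enabled state-action pairs, define

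$$(\operatorname{out}x)(u)=\sum_\alpha x(u,\alpha),\qquad(\operatorname{in}x)(u)=\sum_{u',\alpha}x(u',\alpha)\,\mathbf P(u',\alpha,u).$$

**Definition 1 (Flow pair).** A *flow pair* consists of two such vectors $x,y\ge0$ with

$$\operatorname{out}x+\operatorname{out}y=\delta+\operatorname{in}x, \tag{1}$$

$$\operatorname{out}y=\operatorname{in}y. \tag{2}$$

Write $y(B)=\sum_{u\in B}(\operatorname{out}y)(u)$. The entries of $\operatorname{in}x$ and $\operatorname{out}x$ have the same sum, so (1) gives $y(U)=1$.

**Lemma 1.** *Say that a scheduler $\sigma$ and a flow pair $(x,y)$ match if*

$$\Pr\nolimits^\sigma(\Diamond B)=y(B)\quad\text{for every trap }B.$$

*Then (a) every scheduler matches some flow pair, and (b) every flow pair matches some scheduler.*

*Proof.* Let $X_t$ and $A_t$ denote the state and the action at time $t$.

(a) Given $\sigma$, put $y_t(u,\alpha)=\Pr^\sigma(X_t=u,\,A_t=\alpha)$ and $x_t=\sum_{j<t}y_j$. Then

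$$\operatorname{out}y_0=\delta,\qquad\operatorname{out}y_{j+1}=\operatorname{in}y_j.$$

Adding these identities for $j<t$ shows that $(x_t,y_t)$ satisfies (1). So does the average $(\bar x_N,\bar y_N)$ of these pairs over $0\le t<N$. By telescoping,

$$\operatorname{in}\bar y_N-\operatorname{out}\bar y_N=\frac{\operatorname{out}y_N-\delta}{N}\longrightarrow0.$$

The $\bar y_N$ are probability vectors, so they have a limit point $y\ge0$, and $y$ satisfies (2). By (1), each $\operatorname{out}\bar y_N-\delta$ lies in the cone $\{\operatorname{in}x-\operatorname{out}x\mid x\ge0\}$. By (F1), so does $\operatorname{out}y-\delta$. Thus some $x\ge0$ completes $y$ to a flow pair.

For a trap $B$, the events $\{X_t\in B\}$ increase to $\Diamond B$. Hence $y_t(B)\to\Pr^\sigma(\Diamond B)$. The averages $\bar y_N(B)$ have the same limit, which is therefore $y(B)$.

(b) Given $(x,y)$, put $\mu=\operatorname{out}y$ and $z=\operatorname{out}x+\mu$. The scheduler has two modes and starts in the first.

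- *Mode 1.* In state $u$, play $\alpha$ with probability $x(u,\alpha)/z(u)$. With the remaining probability $\mu(u)/z(u)$, switch permanently to mode 2 before acting.
- *Mode 2.* In state $u$, play $\alpha$ with probability $y(u,\alpha)/\mu(u)$.

Where a denominator is zero, play a fixed enabled action and keep the mode.

Let $\tau$ be the time of the switch. Let $Q(u,u')$ be the probability that mode 1 moves from $u$ to $u'$ without switching, so that $(\delta Q^t)(u)=\Pr(\tau\ge t,\,X_t=u)$. We have $zQ=\operatorname{in}x$, so (1) reads $z=\delta+zQ$. Iterating gives $z=\sum_{t<N}\delta Q^t+zQ^N$ for all $N$, and therefore

$$\sum_{t\ge0}\Pr(\tau\ge t,\,X_t=u)\le z(u). \tag{3}$$

Summing (3) over $u$ shows that $\sum_t\Pr(\tau\ge t)$ is finite, so $\tau<\infty$ almost surely. Multiplying (3) by the switching probability at $u$ gives $\Pr(X_\tau=u)\le\mu(u)$. Both sides sum to $1$ over $u$, so $X_\tau$ has distribution exactly $\mu$.

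If $X_{\tau+t}$ has distribution $\mu$, then $(X_{\tau+t},A_{\tau+t})$ has distribution $y$. The next state then has distribution $\operatorname{in}y$, which is $\mu$ by (2). Thus $\Pr(X_{\tau+t}\in B)=y(B)$ for all $t\ge0$. For a trap $B$, these events increase to $\Diamond B$ up to a null set, so $\Pr(\Diamond B)=y(B)$. ∎

*Example 1.* For (†), let $T_1=\{a\}$ and $T_2=\{b\}$. The witness from the introduction corresponds to the flow pair below, in which all omitted entries are zero.

| State | $(s,\emptyset)$ | $(a,\emptyset)$ | $(s,\{T_1\})$ | $(b,\{T_1\})$ | $(b,\{T_1,T_2\})$ |
|---|---|---|---|---|---|
| $x$ | $\frac12$ on *go* | $\frac12$ | $0$ | $\frac14$ | $0$ |
| $y$ | $\frac12$ on *wait* | $0$ | $\frac14$ on *wait* | $0$ | $\frac14$ |

Its value is $2y(B_1)-3y(B_2)=1-\frac34=\frac14$. Without (2), all the mass could settle in $(s,\{T_1\})$ and $(b,\{T_1\})$, giving the unachievable value $2$.

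### Step 4: Optimize and compare.

By Step 2 and Lemma 1,

$$V_c=\Big\{\sum_{i\in\mathit{ind}(c)}q_i\cdot y(B_i)\ \Big|\ (x,y)\text{ a flow pair of }\mathcal M_c\Big\}. \tag{4}$$

This is the set of objective values of a linear program, so it is convex. It is nonempty because schedulers exist, and bounded because $0\le y(B_i)\le1$. By (F2), it is a closed interval $[v_c^{\min},v_c^{\max}]$ with rational endpoints. Step 1 now gives

$$V=[v^{\min},v^{\max}],\qquad v^{\min}=\sum_cv_c^{\min},\qquad v^{\max}=\sum_cv_c^{\max}.$$

Property $(\star)$ says that some $v\in V$ satisfies $v\bowtie q$. It is therefore equivalent to

$$\begin{cases}
v^{\max}\bowtie q&\text{for }>\text{ and }\ge,\\
v^{\min}\le q+\varepsilon\ \text{ and }\ v^{\max}\ge q-\varepsilon&\text{for }\approx_\varepsilon,\\
v^{\min}<q-\varepsilon\ \text{ or }\ v^{\max}>q+\varepsilon&\text{for }\not\approx_\varepsilon.
\end{cases} \tag{5}$$

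### Overall algorithm.

> **Algorithm 1.** *Input:* an MDP $\mathcal M$ and a property $(\star)$.
>
> 1. For each $c\in\mathsf{Comb}$, build $\mathcal M_c$. Minimize and maximize the sum in (4) subject to $x,y\ge0$, (1) and (2).
> 2. Add the minima to obtain $v^{\min}$, and the maxima to obtain $v^{\max}$.
> 3. Return the truth value of (5).

**Theorem 1 (Correctness and running time).** *Let $\ell$ be the bit length of the property, and let $d=\max_c|\mathcal T_c|\le m$. Algorithm 1 decides RelReach exactly, in time*

$$\mathcal O\big(m\cdot\mathit{poly}(2^d\cdot(|\mathcal M|+\ell))\big).$$

*If the property holds, witness schedulers can be constructed within the same bound, as finite-memory procedures with randomized memory updates.*

*Proof.* Step 4 shows correctness. There are at most $m$ groups. Each unfolding has at most $2^d|S|$ states, and its linear programs have two equations per state and two variables per enabled state-action pair. Their bit length is polynomial in $2^d(|\mathcal M|+\ell)$, so (F2) gives the time bound.

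If the property holds, it holds for some $v\in V\cap\{v^{\min},v^{\max},q\}$. Write $v=\lambda v^{\min}+(1-\lambda)v^{\max}$ with rational $\lambda\in[0,1]$. For each $c=(s,k)$, combine the minimizing and maximizing flow pairs with weights $\lambda$ and $1-\lambda$. On paths starting in $s$, let $\sigma_k$ follow the scheduler that Lemma 1(b) builds from this pair. The sum in $(\star)$ then equals $v$. Each $\sigma_k$ remembers only its initial state, the visited targets and its mode. ∎

As $d\le m$, this gives the bound $\mathcal O(m\cdot\mathit{poly}(2^m\cdot|\mathcal M|))$ of [5, Thm. 1], which leaves the bit length of the property implicit.

The algorithm of [5] is phrased in terms of rewards. It also accepts lower and upper bounds from a numerical subroutine, in which case it may be inconclusive. Algorithm 1 meets that specification for every tolerance, since it is exact. The original formulation follows as well, for any subroutine that returns valid bounds.

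**Corollary 1 (Rewards and approximation).** *Give the state $(r,\mathcal T)$ of $\mathcal M_c$ as its reward the sum of the $q_i$ over those $i\in\mathit{ind}(c)$ with $r\in T_i$ and $T_i\notin\mathcal T$.*

*(a) The minimal and maximal expected total rewards in $\mathcal M_c$ are $v_c^{\min}$ and $v_c^{\max}$.*

*(b) Given lower and upper bounds on these numbers, add them to obtain $\underline v^{\min}\le v^{\min}\le\overline v^{\min}$ and $\underline v^{\max}\le v^{\max}\le\overline v^{\max}$. If (5) holds at $(\overline v^{\min},\underline v^{\max})$, then $(\star)$ is true. If (5) fails at $(\underline v^{\min},\overline v^{\max})$, then $(\star)$ is false. For exact bounds, one of the two cases applies.*

*Proof.* (a) A path collects $q_i$ once if it visits $T_i$, and otherwise never. The set of expected total rewards is thus $V_c$. (b) Each condition in (5) remains true when $v^{\min}$ decreases or $v^{\max}$ increases. For exact bounds, both tests evaluate (5) at the same point. ∎

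The tests in (b) are those of [5, Alg. 2].

## 5 Complexity Consequences

The upper bounds in [5, Thms. 2 and 3] now follow as they do there.

**Corollary 2.** *RelReach over general schedulers is in EXPTIME, and is fixed-parameter tractable in the number of distinct targets. It is in PTIME in each of the following cases:*

*(a) the number of distinct targets is bounded by a constant;*

*(b) every target state is absorbing;*

*(c) $n=m$.*

*Proof.* The parameter $d$ is at most the number of distinct targets, and $d=1$ if $n=m$. This covers everything except (b). In case (b), a path never leaves the first target state it visits. Every reachable $(r,\mathcal T)$ therefore has $\mathcal T=\emptyset$ or $\mathcal T=\{T\in\mathcal T_c\mid r\in T\}$. A forward search builds these at most $2|S|$ states in polynomial time, and the linear programs have polynomial size. ∎

## 6 Related Work

Three lines of work are closest to this proof.

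*Relational properties.* The problem and the theorem are due to Gerlach et al. [5]. We take from them the grouping of terms, the use of the goal unfolding (itself a standard construction, see [12]) and the final tests. Their later paper [6] adds Büchi objectives and conjunctions. For relational reachability, it again optimizes total rewards and then combines two schedulers to obtain equality. In our proof, Lemma 1 does both jobs, and the signs of the coefficients play no role in it.

*Long-run average objectives.* Equations (1) and (2) are the constraints of the classical multichain linear program of Denardo and Fox [3] and Hordijk and Kallenberg [7]. Hordijk and Kallenberg [8] used them to describe the achievable long-run state-action frequencies. Lemma 1 can be deduced from that theory, because the expected long-run frequency of a trap is the probability of entering it. We therefore do not claim its statement as new.

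Krass and Vrieze [9] realize prescribed frequencies by switching between two stationary policies at a random time. Brázdil et al. [2] also use two modes, with constraints indexed by maximal end components and an appeal to the ergodic theorem. In Lemma 1(b), the state at the switch already has the stationary distribution, so no convergence theorem for Markov chains is needed. The averaging in Lemma 1(a) is the familiar Krylov–Bogolyubov argument; see [1] for linear-programming bounds on such averages in more general systems. Inequality (3) is the standard fact that expected visit counts form the least nonnegative solution of the flow equations.

*Multi-objective model checking.* Etessami et al. [4] use a single flow to treat lower bounds on the probabilities of absorbing targets, after a graph-based clean-up. They handle other targets through their results on $\omega$-regular objectives. Randour, Raskin and Sankur [13] also use a flow program for multiple reachability, with running time exponential in the query for arbitrary targets. Relational properties need upper as well as lower control of each probability. Equation (2) provides this by forbidding mass to settle where it cannot remain.

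## 7 Conclusion

Recording the visited targets turns them into traps, and the achievable probabilities of entering traps are described by two linear flow equations. For relational reachability over general schedulers, this one fact yields the interval of achievable values, its computation and the witnesses. The simplification concerns the proof. Whether these linear programs can compete in practice with the value-iteration implementation of [5] is an experimental question that we have not studied.
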